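# FINDING GENERALIZED WALRAS–WALD EQUILIBRIUM ONE MARKET AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Walras–Wald Equilibrium (GE) is the limit of a pricing mechanism in which all markets move together by small steps. Walras's own procedure has no step length: markets are cleared exactly, one after another. We ask for which technologies the clearings can be ordered so that this procedure finds GE. Suppose that the price and factor functions are continuous and strongly monotone with moduli $\alpha_j$ and $\beta_i$, and that each single cross-effect within them is below the geometric mean of the two moduli involved. We prove that a convergent order exists for all such functions and all starting points if and only if $a_{ij}^2<\alpha_j\beta_i$ for every entry of the technological matrix. One random order, which depends only on the number of markets, then converges with probability one. It consists of sessions whose length is exponential in the number of markets. The result follows from a theorem on best responses in strongly monotone concave games. If the price and factor functions are Lipschitz gradients, their cross-effects need not be restricted, and a deterministic periodic order converges linearly. Its complexity is polynomial in the dimension, the conditioning and the inverse slack in the criterion.

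*Key words and phrases.* Generalized equilibrium, successive tâtonnement, cobweb, best response, Gauss–Seidel method.

## 1. Introduction

Walras described the search for equilibrium as a succession of partial adjustments. One market is cleared while the rest of the economy stands still. Then another is cleared, which disturbs the first, and so on. Uzawa [14] studied this successive tâtonnement for exchange economies with gross substitutes.

The GE was introduced in [16] as an alternative to Linear Programming for resource allocation. In it the prices $c(x)$ of goods depend on the output $x$, and the supplies $b(\lambda)$ of factors depend on their prices $\lambda$. Polyak [11], [12] showed that for strongly monotone Lipschitz $c$ and $b$ the GE can be found by pseudo-gradient methods. These methods damp every adjustment by a step length adapted to the whole economy.

Exact clearing has no damping, and it meets an obvious obstacle. One good $j$ and one factor $i$ form a cobweb [2]. If their price and supply have slopes $-\alpha_j$ and $\beta_i$, clearing the two markets in turn multiplies the error by $-a_{ij}^2/(\alpha_j\beta_i)$.

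In a large economy one expects further obstacles, because the disturbances coming from many markets add up. We ask which of them cannot be removed by a choice of the order. Under the assumptions of Section 2, *the two-market cobwebs are the only ones*.

Successive clearing is the nonlinear Gauss–Seidel method, or sequential best response in a game. Strong monotonicity alone does not make it converge [10], and even continuous-time best response can cycle in a strongly monotone game [17]. In the absence of a potential or of an order structure, the convergence theorems known to us bound the *joint* influence of the other players.

- The theorems in [1], [6], [10] require a matrix of cross-effects to have norm or spectral radius below one.
- For simultaneous best response, [15] requires $\gamma>L\sqrt{N-1}$. Here $\gamma$ is the modulus of monotonicity, $N$ is the number of players, and $L$ is the Lipschitz constant of each player's gradient in the rivals' strategies.

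Those theorems apply to simple orders. We construct special orders, for which it is enough to bound the influence of each player on each other player separately. In particular, $\gamma>L$ suffices for any number of players. That the order of play can matter has been observed for finite random games [4] and for linear iterations [13].

To see the size of the gain, take $n$ goods, $n$ factors, $c(x)=c^0-x$, $b(\lambda)=b^0+\lambda$, and let all $a_{ij}=a$.

| Order of clearing | Range of $a$ |
|---|---|
| Any order that visits each market infinitely often | The contraction condition is $a<1/n$. |
| Cyclic, each market once per round (Theorem 4) | Local asymptotic stability of an interior GE requires $a\le\lceil\log_2 2n\rceil/n$. |
| Independent uniform choices (Theorem 5) | It converges for $a<1/\sqrt n$. Otherwise its linearization is not mean-square stable. |
| The orders constructed here (Theorems 2 and 3) | They converge for $a<1$. For $a\ge1$ all orders fail for suitable $c^0,b^0$ and a suitable start. |

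Section 2 states the problem. Section 3 proves the convergence theorem for concave games, and Section 4 derives the criterion for GE. Section 5 constructs the periodic order. Section 6 treats cyclic and uniformly random orders, and Section 7 lists what remains open.

## 2. The problem and the assumptions

The economy has $n$ goods, $m$ factors and $N=n+m$ markets. Put $y=(x,\lambda)\in\Omega=\mathbf R^n_+\times\mathbf R^m_+$ and
$$g(y)=\big(c(x)-A^T\lambda,\;Ax-b(\lambda)\big).$$
By [11, Section 4], a point $y^*\in\Omega$ is a GE if and only if
$$(g(y^*),y-y^*)\le0,\qquad\forall y\in\Omega. \tag{1}$$
The assumptions are as follows.

**A.** The $m\times n$ technological matrix $A=(a_{ij})$ is nonnegative.

**B.** The functions $c:\mathbf R^n_+\to\mathbf R^n$ and $b:\mathbf R^m_+\to\mathbf R^m$ are continuous. There are moduli $\alpha_j,\beta_i>0$ such that
$$(c(x)-c(x'),x-x')\le-\sum_j\alpha_j(x_j-x_j')^2,\qquad (b(\lambda)-b(\lambda'),\lambda-\lambda')\ge\sum_i\beta_i(\lambda_i-\lambda_i')^2 .$$

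**C.** For $l\ne j$, the function $c_j$ is uniformly Lipschitz in $x_l$ with a constant smaller than $\sqrt{\alpha_j\alpha_l}$. For $l\neq i$, the function $b_i$ is uniformly Lipschitz in $\lambda_l$ with a constant smaller than $\sqrt{\beta_i\beta_l}$.

Assumption B says that $c$ and $b$ are well defined in the sense of [11]. We omit the requirement $c\ge0$ made there, since B forces $c_j(te_j)\to-\infty$ as $t\to\infty$.

Assumption C limits each cross-effect separately and puts no further limit on their sum. It holds automatically for *separable* functions, where $c_j$ depends only on $x_j$ and $b_i$ only on $\lambda_i$.

To *clear* market $k$ means to keep the other coordinates fixed and choose $y_k\ge0$ so that
$$g_k(y)\le0,\qquad y_k\,g_k(y)=0 .$$
Thus the output of a good moves until price equals cost, or until production stops. The price of a factor moves until demand equals supply, or until the factor is free. By B the new value exists and is unique. An *order* is an infinite sequence of markets, in which repetitions are allowed.

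Clearing does not depend on the units of measurement. In the variables $\sqrt{\alpha_j}\,x_j$ and $\sqrt{\beta_i}\,\lambda_i$, with the components of $g$ divided by the same numbers, all moduli equal one and $a_{ij}$ becomes $a_{ij}/\sqrt{\alpha_j\beta_i}$. We call these the *normal units*.

## 3. Successive clearing in an N-person concave game

Let $\Omega=\Omega_1\times\dots\times\Omega_N$, where $N\geq2$ and each $\Omega_k$ is a nonempty closed convex subset of a Euclidean space. Let $g=(g_1,\dots,g_N)$ be continuous on $\Omega$. It may be, for instance, the pseudo-gradient of a concave game. Assume that
$$(g(y)-g(y'),y-y')\le-\|y-y'\|^2,\qquad\forall y,y'\in\Omega. \tag{2}$$
Assume also that there is $0\le q<1$ such that, whenever $y$ and $y'$ differ only in the $k$-th component,
$$\|g_l(y)-g_l(y')\|\le q\,\|y_k-y_k'\|,\qquad l\ne k. \tag{3}$$
After rescaling, this covers moduli $\gamma_k$ and cross-effects bounded by $q\sqrt{\gamma_k\gamma_l}$.

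A variational inequality with a continuous strongly monotone operator on a nonempty closed convex set has exactly one solution [3, Theorem 2.3.3]. Hence for $J\subset\{1,\dots,N\}$ and $y\in\Omega$ there is a unique $z=\Pi_J(y)\in\Omega$ such that
$$z_l=y_l\quad(l\notin J),\qquad (g_l(z),v-z_l)\le0\quad(l\in J,\ v\in\Omega_l). \tag{4}$$
This *partial equilibrium* depends only on the components of $y$ outside $J$. For the full set $J$ it is the equilibrium $y^*$. The map $\Pi_{\{k\}}$ is the clearing of market $k$, that is, the best response of player $k$.

The construction rests on one observation. Hold one market at a wrong value and let all the others reach equilibrium. Their total error may be much larger than the error of the held market, but their *average* error is smaller.

**Lemma 1.** *Let (2) and (3) hold, let $|J|\ge2$ and $k\in J$. Put $\bar z=\Pi_J(y)$ and $z=\Pi_{J\setminus\{k\}}(y)$. Then*
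$$\frac1{|J|-1}\sum_{l\in J\setminus\{k\}}\|z_l-\bar z_l\|^2\le q^2\|y_k-\bar z_k\|^2. \tag{5}$$
*Moreover, every single clearing satisfies*
$$\|\Pi_{\{k\}}(y)-y^*\|\le\sqrt N\,\|y-y^*\|. \tag{6}$$

*Proof.* Let $w$ be $z$ with its $k$-th component $y_k$ replaced by $\bar z_k$. Then $w$ and $\bar z$ differ only on $J\setminus\{k\}$. For $l$ in this set, (4) gives
$$(g_l(\bar z),z_l-\bar z_l)\le0\le(g_l(z),z_l-\bar z_l).$$
Summing over these $l$ and using (2) and (3), we get
$$\|w-\bar z\|^2\le\sum_l(g_l(\bar z)-g_l(w),z_l-\bar z_l)\le\sum_l(g_l(z)-g_l(w),z_l-\bar z_l)\le q\|y_k-\bar z_k\|\sum_l\|z_l-\bar z_l\|.$$
The last sum is at most $\sqrt{|J|-1}\,\|w-\bar z\|$, and (5) follows.

For (6), put $z=\Pi_{\{k\}}(y)$ and let $w$ be $y^*$ with its $k$-th component replaced by $z_k$. The same argument gives
$$\|z_k-y_k^*\|^2\le(g_k(z)-g_k(w),z_k-y_k^*).$$
Passing from $z$ to $w$ one component at a time, we obtain $\|z_k-y_k^*\|\le q\sum_{l\ne k}\|y_l-y_l^*\|$. The Cauchy–Schwarz inequality now gives (6). □

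By (5), the role of the held market can be handed to a market chosen at random, and the error of the held market then contracts in mean square. The partial equilibria are approximated by the same rule, applied to fewer markets.

Fix an integer $R\ge1$. The *session* $W_R(J)$ is defined recursively.

1. If $J$ has one element, clear that market.
2. Otherwise let $k_1=\min J$. For $s=1,\dots,R$, run $W_R(J\setminus\{k_s\})$, and then draw $k_{s+1}$ uniformly from $J\setminus\{k_s\}$.

Every draw uses fresh randomness. A session consists of $R^{|J|-1}$ clearings.

The *universal order* runs sessions on the full set of markets one after another, with $R=\lceil\ln(r+1)\rceil$ in the $r$-th session. It depends only on $N$ and never looks at the current point.

**Theorem 1.** *Let $g$ be continuous and satisfy (2) and (3) with $q<1$.*

(a) *If*
$$R\ge\frac2{1-q}\ln\frac{24N}{1-q}, \tag{7}$$
*then the session $W_R(\{1,\dots,N\})$ takes any $y\in\Omega$ to a random point $y^+$ with*
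$$\mathbf E\|y^+-y^*\|^2\le\frac1{64N}\|y-y^*\|^2. \tag{8}$$

(b) *For every starting point, the whole sequence generated by the universal order converges to $y^*$ with probability one.*

*Proof.* Put $p=(1+q)/2$ and $\eta=(1-q)/(8\sqrt N)$. For a random vector $\xi$ write $[\xi]=(\mathbf E\|\xi\|^2)^{1/2}$. We prove by induction on $|J|$ that, for every $y$, the output $y^+$ of $W_R(J)$ satisfies
$$[\,y^+-\Pi_J(y)\,]\le\eta\,\|y-\Pi_J(y)\|. \tag{9}$$
This implies (8). For $|J|=1$ the left side is zero.

Let $|J|\ge2$ and $\bar z=\Pi_J(y)$. Let $y^0=y$, and let $y^s$ be the point after the $s$-th subsession. Put
$$z^s=\Pi_{J\setminus\{k_s\}}(y^{s-1}),\qquad d_s=[\,y^s-\bar z\,],\qquad \mu_s=\big[\,y^s_{k_{s+1}}-\bar z_{k_{s+1}}\big].$$
Thus $\mu_s$ measures the error of the market to be held next.

Conditionally on $y^{s-1}$ and $k_s$, the point $z^s$ is fixed and $k_{s+1}$ is uniform on $J\setminus\{k_s\}$. Since $\Pi_J(y^{s-1})=\bar z$, inequality (5) gives
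$$\big[\,z^s_{k_{s+1}}-\bar z_{k_{s+1}}\big]\le q\mu_{s-1},\qquad [\,z^s-\bar z\,]\le\sqrt N\mu_{s-1}.$$
The induction hypothesis, applied under the same conditioning, gives
$$[\,y^s-z^s\,]\le\eta\,[\,y^{s-1}-z^s\,]\le\eta\,(d_{s-1}+\sqrt N\mu_{s-1}).$$
Therefore
$$\mu_s\le q\mu_{s-1}+\eta(d_{s-1}+\sqrt N\mu_{s-1}),\qquad d_s\le\sqrt N\mu_{s-1}+\eta(d_{s-1}+\sqrt N\mu_{s-1}). \tag{10}$$

We claim that $\mu_s\le p^sd_0$ and $d_s\le3\sqrt Np^sd_0$. This is clear for $s=0$. If it holds for $s-1$, the common last term in (10) is at most $\frac{1-q}2p^{s-1}d_0$. Hence $\mu_s\le p^sd_0$, and since $p\ge\frac12$,
$$d_s\le(\sqrt N+\tfrac12)p^{s-1}d_0\le3\sqrt Np^sd_0 .$$
By (7) we have $p^R\le(1-q)/(24N)$, so $d_R\le\eta d_0$. This proves (9).

For (b), let $y^{(r)}$ be the point after the $r$-th session. Condition (7) holds for all large $r$, so by (8)
$$\sum_r4^r\,\mathbf E\|y^{(r)}-y^*\|^2<\infty .$$
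Hence $2^r\|y^{(r)}-y^*\|\to0$ with probability one. The next session contains $\lceil\ln(r+2)\rceil^{N-1}=o(r)$ clearings. By (6), the error grows during that session by a factor of at most $e^{o(r)}$. So the intermediate points converge as well. □

The theorem has a consequence for linear equations.

**Corollary 1.** *Let $M$ be a real square matrix whose off-diagonal entries are all smaller in absolute value than the least eigenvalue of $(M+M^T)/2$. Then there is a periodic order in which the unrelaxed Gauss–Seidel method for $My=r$ converges for every $r$ and every starting point.*

*Proof.* Apply Theorem 1 with $\Omega=\mathbf R^N$ and $g(y)=(r-My)/\gamma$, where $\gamma$ is that eigenvalue. A session multiplies the error by a random matrix that does not depend on $r$. Applying (8) to the $N$ unit vectors shows that its expected squared Frobenius norm is at most $1/64$. Some realization therefore has norm at most $1/8$, and we repeat it. □

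## 4. The criterion for reaching GE

**Theorem 2.** *Fix a nonnegative matrix $A$ and moduli $\alpha_j,\beta_i>0$. The following statements are equivalent.*

(i) *For all $i$ and $j$,*
$$a_{ij}^2<\alpha_j\beta_i. \tag{11}$$

(ii) *For all $c,b$ satisfying* B *and* C *and for every starting point, clearing in the universal order converges to GE with probability one.*

(iii) *For all $c,b$ satisfying* B *and* C *and for every starting point, clearing in some order converges to GE.*

*Proof.* We use the normal units. As in [11, Lemma 1], the terms containing $A$ cancel in $(g(y)-g(y'),y-y')$, so B gives (2). The cross-effect between good $j$ and factor $i$ has size $a_{ij}$ in both directions. Hence C and (11) give (3) with some $q<1$. By Theorem 1, (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, so that $a=a_{ij}\ge1$ for some $i,j$. Put
$$c_j(x)=1-x_j,\quad c_l(x)=-x_l\ \ (l\ne j),\qquad b_i(\lambda)=\lambda_i,\quad b_k(\lambda)=a_{kj}+\lambda_k\ \ (k\ne i). \tag{12}$$
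These functions satisfy B and C. The GE has $x_j^*=1/(1+a^2)$ and $\lambda_i^*=a/(1+a^2)$, and its other components are zero.

Consider the four points with $x_j\in\{0,1\}$, $\lambda_i\in\{0,a\}$ and all other components zero. At these points, clearing good $j$ sets $x_j=\max\{1-a\lambda_i,0\}$, and clearing factor $i$ sets $\lambda_i=ax_j$. Clearing any other market changes nothing. So no order leads out of the four points. None of them is the GE, and (iii) fails. □

The constant in C cannot be relaxed either. Take two goods with $c(x)=(1-x_1-x_2,\ x_1-x_2)$, and let $b_i(\lambda)=a_{i1}+a_{i2}+\lambda_i$. The moduli and the cross-effects of $c$ equal one. Starting from the origin, every order keeps $x\in\{0,1\}^2$ and $\lambda=0$, whereas $x^*=(\frac12,\frac12)$.

## 5. A periodic order for gradient price and factor functions

The sessions of Section 3 are exponentially long in $N$. When $c$ and $b$ are gradients, a much shorter deterministic order works. In this section B and C are replaced by the following assumption.

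**D.** We have $c=-\nabla f$ and $b=\nabla h$. The numbers $\alpha_j,\beta_i>0$ bound only the own slopes: for $t\ge0$,
$$c_j(x+te_j)\le c_j(x)-\alpha_jt,\qquad b_i(\lambda+te_i)\ge b_i(\lambda)+\beta_it .$$
In the units where all $\alpha_j=\beta_i=1$, the functions $f$ and $h$ are strongly convex with a modulus $0<\gamma\le1$, and their gradients are Lipschitz with a constant $L\ge1$.

We work in these units, so (11) reads $q:=\max a_{ij}<1$. Put
$$K=L+mn/\gamma .$$

The *block* of good $j$ first clears good $j$. It then repeats $R$ times the *sweep*
$$\text{factor }1,\ \text{good }j,\ \text{factor }2,\ \text{good }j,\ \dots,\ \text{factor }m,\ \text{good }j .$$
One *period* consists of the blocks of goods $1,\dots,n$. Within a block, the producers of one good answer each change of a factor price before the next change occurs, so the disturbances do not accumulate.

The GE is the saddle point on $\Omega$ of
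$$\Phi(x,\lambda)=f(x)+(\lambda,Ax)-h(\lambda).$$
Clearing a good minimizes $\Phi$ in one coordinate, and clearing a factor maximizes it in one coordinate.

Let $P(x)=\max_{\lambda\ge0}\Phi(x,\lambda)$, attained at $\lambda(x)$. The conjugate of a $\gamma$-strongly convex function has a $\gamma^{-1}$-Lipschitz gradient. Hence $P$ is $\gamma$-strongly convex, $\nabla P(x)=\nabla f(x)+A^T\lambda(x)$, and
$$P(x')\le\Phi(x',\lambda(x))+\frac1{2\gamma}\|A(x'-x)\|^2. \tag{13}$$
Since $\|A\|^2\le mn$, both $\nabla P$ and $\lambda(\cdot)$ are $K$-Lipschitz.

We measure the error by
$$V(x,\lambda)=P(x)-P(x^*)+\Gamma(x,\lambda),\qquad \Gamma(x,\lambda)=P(x)-\Phi(x,\lambda)\ge\frac\gamma2\|\lambda-\lambda(x)\|^2 .$$
It follows that $\|y-y^*\|\le(K+2)\sqrt{2V/\gamma}$.

We will use twice a direct consequence of strong convexity. If $F$ is $\gamma$-strongly convex on an orthant, and $(v,u-z)\ge0$ for all $u\ge0$, then
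$$F(z)-\min F\le\frac1{2\gamma}\|\nabla F(z)-v\|^2. \tag{14}$$
Combining such a bound with a sufficient decrease is the usual way to analyze coordinate descent (see [7]).

**Lemma 2.** *Let* A*,* D *and (11) hold, and let*
$$R\ge12K^3(1-q)^{-1}\ln(4K). \tag{15}$$
*If a block takes $(x,\lambda)$ to $(x^+,\lambda^+)$, then $\Gamma(x^+,\lambda^+)\le V(x,\lambda)/(36K^4)$.*

*Proof.* Consider the block of good $j$. Let $a$ be the $j$-th column of $A$, so that $\|a\|^2\le m\le\gamma K$. Write $x[\xi]$ for $x$ with its $j$-th component replaced by $\xi$. For $\mu\ge0$ put
$$D(\mu)=-\min_{\xi\ge0}\Phi(x[\xi],\mu),\qquad D^*=\min_{\mu\geq 0} D(\mu),$$
and let $\xi(\mu)$ be the minimizing $\xi$. The function $D$ is $\gamma$-strongly convex, with $\nabla D(\mu)=b(\mu)-Ax[\xi(\mu)]$. Since $\Phi$ is $1$-strongly convex in $\xi$,
$$|\xi(\mu')-\xi(\mu)|\le|(a,\mu'-\mu)|,\qquad D(\mu')\le-\Phi(x[\xi(\mu)],\mu')+\tfrac12(a,\mu'-\mu)^2. \tag{16}$$

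*One sweep.* Whenever a factor $i$ is cleared, the current point has the form $(x[\xi(\mu)],\mu)$. If the price of the factor changes by $\delta$, then $\Phi$ increases by at least $\delta^2/2$. By (16), $D$ decreases by at least $(1-a_{ij}^2)\delta^2/2$. So a sweep from $\mu$ to $\mu'$ gives
$$D(\mu')\le D(\mu)-\tfrac12(1-q)\|\mu'-\mu\|^2 .$$

Let $\mu^0=\mu$, and let $\mu^i$ be the price vector after factor $i$ is cleared. Put
$$v_i=b_i(\mu^i)-(Ax[\xi(\mu^{i-1})])_i .$$
The clearing conditions say that $(v,u-\mu')\ge0$ for all $u\ge0$. By (16),
$$|v_i-\partial_iD(\mu')|\le(L+\sqrt m)\|\mu'-\mu\|\le K\|\mu'-\mu\| .$$
Now (14) and $m/\gamma\le K$ give $D(\mu')-D^*\le\frac12K^3\|\mu'-\mu\|^2$. Thus each sweep divides $D-D^*$ by at least $1+(1-q)K^{-3}$. By (15),
$$D(\lambda^+)-D^*\le(4K)^{-6}\,(D(\lambda)-D^*). \tag{17}$$

*The start of the block.* Write $\Gamma$ and $V$ for the values at $(x,\lambda)$. Put $\delta=\xi(\lambda)-x_j$ and $G=\Phi(x,\lambda)+D(\lambda)$, so that $G\ge\delta^2/2$. Since $D^*\ge-P(x)$, we have $D(\lambda)-D^*\le\Gamma+G$.

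Apply (13) with $x'=x+\tau\delta e_j$, where $0<\tau\le1$, and use the convexity of $f$:
$$P(x^*)\le P(x)-\tau G+\tau\delta\,(a,\lambda(x)-\lambda)+\tfrac12\tau^2K\delta^2\le P(x)-\tau G+2\tau\sqrt{KG\Gamma}+\tau^2KG .$$
Take $\tau=1/(4K)$ and use $2\sqrt{KG\Gamma}\le G/4+4K\Gamma$. This gives $G\le8KV$, and hence
$$D(\lambda)-D^*\le9KV. \tag{18}$$

*The end of the block.* Here $x^+=x[\xi(\lambda^+)]$. Put $\Gamma^+=\Gamma(x^+,\lambda^+)$ and $d=\lambda(x^+)-\lambda^+$, so that $(a,d)^2\le2K\Gamma^+$. By (16) and the concavity of $\Phi$ in $\lambda$,
$$D^*\le D(\lambda^++\tau d)\le D(\lambda^+)-\tau\Gamma^++\tau^2K\Gamma^+ .$$
With $\tau=1/(2K)$ we get $\Gamma^+\le4K(D(\lambda^+)-D^*)$. Together with (17) and (18), this gives
$$\Gamma^+\le36K^2(4K)^{-6}V\le V/(36K^4).\qquad\square$$

**Theorem 3.** *Let* A*,* D*, (11) and (15) hold. Then the periodic order converges to GE from every starting point, and each period multiplies $V$ by at most $1-1/(6K^3)$. If (11) fails, there are functions satisfying* D *and a starting point for which no order converges to GE.*

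*Proof.* Let $(x^0,\lambda^0)$ be the start of a period, and let $(x^j,\lambda^j)$ be the point after the $j$-th block. Denote by $p_j$, $\Gamma_j$ and $V_j$ the values of $P-P(x^*)$, $\Gamma$ and $V$ at that point. Put
$$\delta=x^n-x^0,\qquad Z=\Gamma_1+\dots+\Gamma_n,\qquad \varepsilon=1/(36K^4).$$

The $j$-th block ends by clearing good $j$. Therefore
$$P(x^j)=\Phi(x^j,\lambda^j)+\Gamma_j\le\Phi(x^{j-1},\lambda^j)-\tfrac12\delta_j^2+\Gamma_j\le P(x^{j-1})-\tfrac12\delta_j^2+\Gamma_j. \tag{19}$$
By (19) and Lemma 2, $V_j\le(1+2\varepsilon)V_{j-1}$. Since $n\le K$, we get $V_j\le2V_0$ for all $j$. Using Lemma 2 again, and summing (19), we obtain
$$Z\le2n\varepsilon V_0\le\frac{V_0}{18K^3},\qquad\|\delta\|^2\le2(p_0-p_n+Z). \tag{20}$$

Put $v_j=\partial_jf(x^j)+(A^T\lambda^j)_j$. The clearing conditions give $(v,u-x^n)\ge0$ for all $u\ge0$. Also
$$|v_j-\partial_jP(x^n)|\le|v_j-\partial_jP(x^j)|+K\|x^j-x^n\|\le\sqrt{2K\Gamma_j}+K\|\delta\| .$$
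By (14), $n/\gamma\le K$ and (20),
$$p_n\le2K^2Z+K^3\|\delta\|^2\le2K^3(p_0-p_n)+4K^3Z .$$
Hence $p_n\le(1-1/(3K^3))p_0+2Z$, and
$$V_n\le\Big(1-\frac1{3K^3}\Big)V_0+3Z\le\Big(1-\frac1{6K^3}\Big)V_0 .$$

The proof of (6), with $L$ in place of $q$, shows that a single clearing multiplies the error by a bounded factor. The period is finite, so the intermediate points converge too. The last assertion follows from example (12), which satisfies D. □

A period contains $n(2mR+1)$ clearings. With the least $R$ allowed by (15), reducing $V$ by a factor $\epsilon$ takes
$$O\big(mnK^6(1-q)^{-1}\ln K\,\ln\epsilon^{-1}\big)$$
clearings. We have not tried to optimize the exponent.

## 6. Cyclic and uniformly random orders

We now examine the two most familiar orders, again in the normal units.

Take $c(x)=c^0-x$ and $b(\lambda)=b^0+\lambda$, with $c^0,b^0$ such that all components of $y^*$ are positive. Near $y^*$, clearing market $k$ acts on $w=y-y^*$ by
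$$w_k\leftarrow(Sw)_k,\qquad S=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}. \tag{21}$$
We call (21) the *linear process*. It is the same as clearing with the sign constraints dropped.

Relaxation methods for such skew-symmetric systems go back to Niethammer [8]. The next proof combines an energy identity of the classical kind with the logarithmic bound for triangular truncation (see [9]).

**Theorem 4.** *Let the markets be cleared in a fixed cyclic order, each once per round. If the linear process converges to zero from every starting point, then $\|A\|\le\lceil\log_2N\rceil$.*

*Proof.* Number the markets in the given order, and write $S=T-T^T$ with $T$ strictly lower triangular. One round is $w^+=Tw^+-T^Tw$. Put $H=I-T-T^T$. Taking the scalar product with $w^++w$ gives
$$(Hw^+,w^+)=(Hw,w)-\|w^++w\|^2 .$$
If the process always converges to zero, then $(Hw,w)\ge0$ for all $w$.

The matrix $T+T^T$ connects only goods with factors, so its spectrum is symmetric about zero. Hence $\|T+T^T\|\le1$.

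Halve the list of markets repeatedly, $\lceil\log_2N\rceil$ times. Let $S_t$ contain the entries of $S$ whose two indices are first separated by the $t$-th halving. Then $S_t$ is block diagonal with blocks $\begin{pmatrix}0&-X^T\\X&0\end{pmatrix}$, where each $X$ is a submatrix of $T+T^T$. So $\|S_t\|\le1$, and $\|A\|=\|S\|\le\lceil\log_2N\rceil$. □

For uniformly random orders the relevant quantities are the Euclidean norms $\rho_j$ of the columns of $A$ and $\sigma_i$ of its rows. The duality gap is a known Lyapunov function for continuous-time best response [5]. We correct it by a multiple of $\Phi$.

**Theorem 5.** *Let each market to be cleared be chosen uniformly and independently.*

(a) *Let $c$ and $b$ be separable and satisfy* B*, and suppose that in the normal units*
$$\kappa:=1-\tfrac12\big(\max_j\rho_j^2+\max_i\sigma_i^2\big)>0 .$$
*Then, from every starting point, the point $y^s$ after $s$ clearings satisfies $\mathbf E\|y^s-y^*\|^2=O\big((1-\kappa/(2N))^s\big)$.*

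(b) *If $\min_j\rho_j^2+\min_i\sigma_i^2\ge2$, then from some starting point the linear process does not converge to zero in mean square.*

*Proof.* Separable functions are gradients, so $\Phi$ and $P$ are defined, and (13) holds with $\gamma=1$. Let $Q(\lambda)=\min_{x\geq0}\Phi(x,\lambda)$, attained at $x(\lambda)$. Put $u=x(\lambda)-x$ and $v=\lambda(x)-\lambda$.

By separability, clearing good $j$ adds $u_j$ to $x_j$ and lowers $\Phi$ by an amount $G_j\ge u_j^2/2$. Clearing factor $i$ adds $v_i$ to $\lambda_i$ and raises $\Phi$ by an amount $G'_i\ge v_i^2/2$. Moreover,
$$\sum_jG_j+\sum_iG_i'=P(x)-Q(\lambda)\ge\tfrac12\|y-y^*\|^2 .$$
Inequality (13) and its counterpart for $Q$ give
$$\begin{aligned}P(x+u_je_j)-P(x)&\le-(1-\rho_j^2)G_j+u_j(A^Tv)_j,\\ Q(\lambda)-Q(\lambda+v_ie_i)&\le-(1-\sigma_i^2)G_i'-v_i(Au)_i .\end{aligned} \tag{22}$$
When these are summed over all markets, the last terms cancel.

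For real $\theta$ put $\Psi=P-Q+\theta(\Phi-\Phi(y^*))$. Its expected change in one clearing satisfies
$$N\,\mathbf E(\Psi^+-\Psi)\le-\sum_j(1-\rho_j^2+\theta)G_j-\sum_i(1-\sigma_i^2-\theta)G_i'. \tag{23}$$

For (a), take $\theta=\frac12(\max\rho_j^2-\max\sigma_i^2)$. The right side of (23) is then at most $-\kappa(P-Q)$. Both $\Phi$ and $\Phi(y^*)$ lie between $Q$ and $P$, and $|\theta|\le1-\kappa$. Therefore
$$\kappa(P-Q)\le\Psi\le2(P-Q).$$
It follows that $\mathbf E\Psi^+\le(1-\kappa/(2N))\Psi$, which proves (a).

For (b), define $P$ and $Q$ without the sign constraints. Then (22) and (23) are equalities, and $\Psi$ is a quadratic form in $w$. With $\theta=\frac12(\min\rho_j^2-\min\sigma_i^2)$ the right side of (23) is nonnegative, so $\mathbf E\Psi$ never decreases.

If $\theta\ge0$, start with $\lambda=\lambda^*$ and $x\ne x^*$. If $\theta<0$, start with $x=x^*$ and $\lambda\ne\lambda^*$. In both cases $\Psi>0$ at the start, so $\mathbf E\|w\|^2$ stays bounded away from zero. □

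## 7. Concluding remarks

Criterion (11) can be checked entry by entry, and it does not become stricter as the economy grows. Under B and C, or under D, it guarantees that the instability caused by the joint action of many markets can be removed by scheduling alone. No participant has to moderate a response. The orders were built to establish this fact, and we do not propose them as faster numerical methods than those of [11], [12].

Two questions remain open. The first is whether (2) and (3) allow the error to be halved by a number of clearings polynomial in $N$ and $(1-q)^{-1}$. The second is whether a single deterministic order can serve all nonlinear operators satisfying (2) and (3).
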